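\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\def\E{{\rm E}}
\def\R{{\bf R}}
\def\n{{\bf n}}
\def\ex{{\sf e}}
\def\F{{\mathcal F}}
\def\G{{\mathcal G}}
\def\Y{{\mathcal Y}}
\def\diag{{\rm diag}}
\def\pto{\overset{p}{\to}}
\def\dto{\overset{d}{\to}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Efficient estimation for partially hidden diffusion processes
under arbitrarily slow high-frequency sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An ergodic scalar diffusion is sampled with step $h_n$ up to time $T=nh_n$,
and a value is recorded only when it exceeds a known threshold $\tau$.
Iacus, Uchida and Yoshida obtained asymptotically normal estimators of the
diffusion and drift parameters when $nh_n^2\to0$. Requiring of the sampling
only that $h_n\to0$ and $T\to\infty$, we prove that the model is locally
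asymptotically normal and that the maximum likelihood estimator is
asymptotically normal and efficient. The Fisher information is the matrix of
Iacus, Uchida and Yoshida plus an explicit term due to the lengths of the
hidden excursions. This term is positive in every direction that changes the
drift below $\tau$ to first order. Hence the known asymptotic variance can be
strictly reduced, and even drift parameters acting only below the threshold
are estimated at rate $\sqrt T$.
\end{abstract}

\section{Introduction}
Let $X$ be an ergodic solution of the scalar equation
$$
dX(t)=b(X(t),\theta_2)\,dt+\sigma(X(t),\theta_1)\,dW_t,\qquad t\in[0,T],
$$
driven by a standard Brownian motion $W$. At the times $t_i=ih_n$,
$0\le i\le n$, with $nh_n=T$, a detector reports $X(t_i)$ if it exceeds a known
level $\tau$ and is silent otherwise. We wish to estimate
$\theta=(\theta_1,\theta_2)$ from this record.

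The problem was posed by Iacus, Uchida and Yoshida (2009), referred to below as
IUY. They restrict Gaussian contrast functions to the increments that start a
little above $\tau$ and end above $\tau$. Their main theorem states that, if
$h_n\to0$, $T\to\infty$ and $nh_n^2\to0$, the resulting estimators converge at
the rates $\sqrt n$ and $\sqrt T$ to a law $N(0,\Sigma^{-1})$. The matrix
$\Sigma=\diag(\Sigma_1,\Sigma_2)$ is the usual information matrix with the
integrals restricted to $(\tau,\infty)$. No lower bound is given.

Much more is known when there is no threshold. Kessler (1997) and Uchida and
Yoshida (2012) weaken $nh_n^2\to0$ to $nh_n^p\to0$, S{\o}rensen (2024) gives
conditions for efficiency of estimating functions, and Gobet (2002) proves local
asymptotic normality (LAN) under $h_n\to0$ and $T\to\infty$. For other kinds of
incomplete observation, Gloter and Gobet (2008) treat local means, and Bibbona
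and Ditlevsen (2013) treat diffusions killed at a threshold. Cheng (2026) proves
LAN for diffusions with a hidden regime when $nh_n^2\to0$. Without that
condition, but for fixed diffusion parameters, he shows that the sampled and the
continuous record have the same limiting information. Hasan {\it et al.} (2023)
propose an algorithm that fits a drift to observed excursion lengths. For the
present scheme we know of no improvement of the theorem of IUY.

We improve it in three ways. First, the condition $nh_n^2\to0$ is removed and
nothing replaces it. Second, the covariance $\Sigma^{-1}$ is lowered to
$I^{-1}$, where
$$
I=\diag(\Sigma_1,\ \Sigma_2+J),
$$
and $I^{-1}$ is shown to be optimal. Here $J$ is the Fisher information, per
unit time, of the lengths of the excursions below $\tau$. It vanishes only in
directions that do not affect the drift below $\tau$ to first order. For the
Ornstein--Uhlenbeck process hidden below its mean, the asymptotic variance of the
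drift estimator falls from $4\theta_2$ to about $2.47\,\theta_2$, against
$2\theta_2$ for complete data. Third, the drift has to be identifiable and
non-degenerate only on the whole line, as for complete data, rather than on
$(\tau,\infty)$. There is a cost: our estimator maximizes the exact likelihood,
which must be evaluated numerically, and our regularity conditions differ
somewhat from those of IUY, as explained in Section~\ref{sec:model}.

The proofs use several known ideas. We represent the transition density as in
Dacunha-Castelle and Florens-Zmirou (1986), pass from complete to incomplete
data by conditioning as in Le Cam and Yang (1988), and study the estimator
through the likelihood ratio field as in Ibragimov and Has'minskii (1981) and
Yoshida (2011). For excursion theory we refer to Revuz and Yor (1999) and
Salminen {\it et al.} (2007). Positivity of $J$ rests on the completeness of
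products of solutions of Schr\"odinger equations, for which we adapt the argument
of Gesztesy and Simon (2000); see also Ramm (1999).

Section~\ref{sec:model} describes the model, the assumptions and the likelihood.
The results are stated in Section~\ref{sec:main} and proved in
Section~\ref{sec:proofs}.

\section{Observation scheme and assumptions}\label{sec:model}
The parameter ranges over a compact rectangle
$\Theta=\Theta_1\times\Theta_2\subset\R^{d_1}\times\R^{d_2}$, and the true value
$\theta_0=(\theta_{1,0},\theta_{2,0})$ is an interior point. Put $d=d_1+d_2$.
The data are
$$
Y_i=\max\{X(t_i),\tau\},\qquad i=0,\dots,n.
$$
We write $h=h_n\le1$ and assume throughout that $h\to0$ and $T=nh\to\infty$.
The indicator function is $\chi$, and $z^{\otimes2}=zz^\top$. A prime denotes a
space derivative, $\delta_\theta$ the gradient in $\theta$, and a dot the
gradient $\delta_{\theta_2}$. An omitted parameter is equal to $\theta_0$.

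Let $S(x,\theta_1)=\int_\tau^x dy/\sigma(y,\theta_1)$ and let $x_\theta(\cdot)$
be its inverse function. Under $\theta$, the process $U_t=S(X(t),\theta_1)$
satisfies
$$
dU_t=a(U_t,\theta)\,dt+dW_t,\qquad
a(u,\theta)=\Bigl(\frac b\sigma-\frac{\sigma'}2\Bigr)(x_\theta(u),\theta),
$$
and the threshold is moved to $0$. Set
$$
A(u,\theta)=\int_0^u a(v,\theta)\,dv,\qquad V=\tfrac12(a^2+a').
$$

\subsection*{Assumptions}
Let $K$ be a positive constant.
\begin{enumerate}
\item[A1.] For $j=0,1$, the derivatives $\partial_x^i\delta_{\theta_2}^jb$
($i\le2$) and $\partial_x^i\delta_{\theta_1}^j\sigma$ ($i\le3$) are continuous
in $(x,\theta)$ and of polynomial growth in $x$, uniformly in $\theta$.
\item[A2.] $K^{-1}\le\sigma(x,\theta_1)\le K(1+|x|)$ and
$x\,b(x,\theta_2)\le K(1+x^2)$.
\item[A3.] $V\ge-K$ on $\R\times\Theta$.
\item[A4.] For each $\theta$ the process $X$ is stationary with marginal density
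$\nu_\theta$, and $\sup_\theta\int|x|^p\nu_\theta(x)\,dx<\infty$ for all $p>0$.
\item[A5.] If $\sigma(\cdot,\theta_1)=\sigma(\cdot,\theta_{1,0})$ on
$(\tau,\infty)$, then $\theta_1=\theta_{1,0}$. If
$b(\cdot,\theta_2)=b(\cdot,\theta_{2,0})$ on $\R$, then $\theta_2=\theta_{2,0}$.
\end{enumerate}
Unlike IUY, we need the process to be defined and stationary for every $\theta$,
since we compare its laws. We also use a third $x$-derivative of $\sigma$, and A3.
Because
$$
2V=(b/\sigma-\sigma')^2+b'-\tfrac34\sigma'^2-\tfrac12\sigma\sigma'',
$$
A3 holds if the coefficients are uniformly Lipschitz and $\sigma\sigma''$ is
bounded above. On the other hand, we need one $\theta$-derivative instead of
three, the parameters may be vectors, and non-Lipschitz drifts such as
$\theta_2x-x^3$ are allowed. No mixing rate is assumed.

\subsection*{The likelihood function}
Under these assumptions $U$ is positive recurrent, with invariant density
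$\mu_\theta\propto e^{2A(\cdot,\theta)}$. Note that
$\mu_\theta(u)=(\sigma\nu_\theta)(x_\theta(u))$. By Girsanov's theorem, the law
of $U$ on $[0,t]$ given $U_0$ has the density
\begin{equation}\label{eq:girs}
\exp\Bigl\{A(U_t,\theta)-A(U_0,\theta)-\int_0^tV(U_s,\theta)\,ds\Bigr\}
\end{equation}
with respect to Wiener measure. So the transition density of $U$ is
$q_t^\theta(u,v)=e^{A(v,\theta)-A(u,\theta)}k_t^\theta(u,v)$, where
\begin{equation}\label{eq:k}
k_t^\theta(u,v)=\frac{e^{-(v-u)^2/2t}}{\sqrt{2\pi t}}\,
\E\exp\Bigl\{-t\int_0^1V\bigl(u+s(v-u)+\sqrt t\,{\bf b}_s,\theta\bigr)ds\Bigr\}
\end{equation}
and ${\bf b}$ is a standard Brownian bridge. The kernel $k_t^\theta$ is positive
and symmetric. The likelihood of the data is
$$
L_n(\theta)=\prod_{i:Y_i>\tau}\frac1{\sigma(Y_i,\theta_1)}
\int\mu_\theta(u_0)\prod_{i=1}^nq_h^\theta(u_{i-1},u_i)
\prod_{i:Y_i=\tau}\chi_{\{u_i\le0\}}\,du_i,
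$$
where $u_i=S(Y_i,\theta_1)$ if $Y_i>\tau$. The integral factorizes over the runs
of hidden values. We shall see that $L_n$ is almost surely continuous on
$\Theta$. Let $\hat\theta_n=(\hat\theta_{1,n},\hat\theta_{2,n})$ be any
measurable maximizer.

\section{Asymptotically normal and efficient estimators}\label{sec:main}
Define, at $\theta_0$,
$$
\Sigma_1=2\int_\tau^\infty\Bigl(\frac{\delta_{\theta_1}\sigma}{\sigma}\Bigr)^{\otimes2}\nu\,dx,
\quad
\Sigma_2=\int_\tau^\infty\Bigl(\frac{\dot b}{\sigma}\Bigr)^{\otimes2}\nu\,dx,
\quad
\Gamma=\int_\R\Bigl(\frac{\dot b}{\sigma}\Bigr)^{\otimes2}\nu\,dx .
$$
The first two are the blocks of the matrix of IUY, and $\Gamma$ is the drift
information for complete data. With ${\bf e}$ a positive Brownian excursion of
length one, put
$$
\rho_\theta(t)=\frac1{2\sqrt{2\pi t^3}}\,
\E\exp\Bigl\{-t\int_0^1V(-\sqrt t\,{\bf e}_s,\theta)\,ds\Bigr\}.
$$
This is the intensity, per unit of local time of $U$ at $0$, of hidden
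excursions of length $t$. Let
$$
J=\sigma(\tau)\nu(\tau)\int_0^\infty\frac{\dot\rho(t)^{\otimes2}}{\rho(t)}\,dt,
\qquad
I=\begin{pmatrix}\Sigma_1&0\\0&\Sigma_2+J\end{pmatrix}.
$$
The first theorem determines when the lengths carry none, or all, of the hidden
information on the drift.

\begin{theorem}\label{thm:J}
Under A1--A4, $J$ is finite and $0\le J\le\Gamma-\Sigma_2$. For $z\in\R^{d_2}$:
\begin{enumerate}
\item[(i)] $z^\top Jz=0$ if and only if $z^\top\dot b(x)=0$ for all $x\le\tau$;
\item[(ii)] $z^\top Jz=z^\top(\Gamma-\Sigma_2)z$ if and only if there is a
constant $c$ such that $z^\top\dot b(x)\nu(x)=c\int_{-\infty}^x\nu(y)\,dy$ for
all $x\le\tau$.
\end{enumerate}
In particular, $\Sigma_2+J$ is non-singular if and only if $\Gamma$ is.
\end{theorem}

Let $r_n$ be the diagonal matrix with $d_1$ entries $n^{-1/2}$ followed by $d_2$
entries $T^{-1/2}$, and let $Z_n(\alpha)=L_n(\theta_0+r_n\alpha)/L_n(\theta_0)$.

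\begin{theorem}\label{thm:LAN}
Under A1--A4 there are functions $\Delta_n$ of $(Y_0,\dots,Y_n)$ such that, under
$\theta_0$, $\Delta_n\dto N(0,I)$ and, for every $\alpha\in\R^d$,
$$
\log Z_n(\alpha)=\alpha^\top\Delta_n-\tfrac12\alpha^\top I\alpha+o_p(1).
$$
\end{theorem}

We can now state our main result.

\begin{theorem}\label{thm:main}
Assume A1--A5, and let $\Sigma_1$ and $\Gamma$ be non-singular. For every
sequence $h_n\to0$ with $nh_n\to\infty$,
$$
\begin{pmatrix}
\sqrt n\,(\hat\theta_{1,n}-\theta_{1,0})\\
\sqrt{nh_n}\,(\hat\theta_{2,n}-\theta_{2,0})
\end{pmatrix}
=I^{-1}\Delta_n+o_p(1)\dto N(0,I^{-1}).
$$
Moreover $\hat\theta_n$ is regular at $\theta_0$ and efficient: the limit law of
any regular estimator based on $(Y_0,\dots,Y_n)$ is the convolution of
$N(0,I^{-1})$ with a probability measure.
\end{theorem}

Where both this theorem and that of IUY apply, their estimator of $\theta_1$
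therefore has the optimal variance. Their estimator of $\theta_2$ has it if and
only if $\dot b$ vanishes on $(-\infty,\tau]$. Theorem~\ref{thm:main} also covers
cases with $\Sigma_2=0$. One is $\sigma=\theta_1$ and $b=-x+\theta_2g(x)$, with
$g\ne0$ smooth and compactly supported in $(-\infty,\tau)$. There the contrasts of
IUY do not depend on $\theta_2$.

As an example, take $b=-\theta_2x$, $\sigma=\theta_1$, $\tau=0$ and
$\Theta\subset(0,\infty)^2$. Then $\Sigma_2=1/(4\theta_2)$,
$\Gamma=1/(2\theta_2)$ and $V=(\theta_2^2u^2-\theta_2)/2$. Since ${\bf e}$ is the
norm of a three-dimensional Brownian bridge,
$$
\rho_\theta(t)=\frac{e^{\theta_2t/2}}{2\sqrt{2\pi}}
\Bigl(\frac{\theta_2}{\sinh\theta_2t}\Bigr)^{3/2}.
$$
Substitute $y=(e^{2\theta_2t}-1)^{-1/2}$, integrate by parts and use
$\int_0^\infty\log(1+y^{-2})(1+y^2)^{-1}dy=\pi\log2$. This gives
$$
J=\frac1{4\pi\theta_2}\int_0^\infty\bigl\{3-(1+3y^2)\log(1+y^{-2})\bigr\}^2dy
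=\frac{4\log2-2}{5\theta_2}.
$$
The optimal variance is $20\theta_2/(16\log2-3)\approx2.47\,\theta_2$, while that
of IUY is $4\theta_2$.

\section{Proofs}\label{sec:proofs}
We let $X$ and $U$ run for all $t\ge0$ and write $U^+=\max(U,0)$. Under
$\theta_0$ we use the $\sigma$-fields $\F_t=\sigma(U_s:s\le t)$ and
$$
\Y_n=\sigma(Y_0,\dots,Y_n)\ \subset\ \Y^h=\sigma(U^+_{ih}:i\ge0)\ \subset\
\G=\sigma(U_t^+:t\ge0),
$$
and the martingale $M_t=\int_0^t\dot a(U_s)\,dW_s$. Since
$\dot a(u)=(\dot b/\sigma)(x_{\theta_0}(u))$, we have
$\E M_t^{\otimes2}=t\Gamma$. Constants $C$ do not depend on $n$ or $\theta$.
Three elementary facts are used repeatedly.

\smallskip\noindent
(F1) Call $g(u,\theta)$ {\it moderate} if
$|g(u,\theta)|\le C(1+|x_\theta(u)|)^C$. By A1 and A2, the functions $x_\theta$,
$a$, $A$, $V$ and their first derivatives in $u$ and $\theta$ are continuous and
moderate. Also $|x_\theta(u)|\le Ce^{C|u|}$. Together with A3, this allows us to
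differentiate $k_t^\theta$ and $\rho_\theta$ under the expectation, and the
derivatives are jointly continuous. By A2, for all $p\ge1$,
\begin{equation}\label{eq:mom}
\E_\theta\Bigl[\sup_{t\le1}(1+|X(t)|)^p\Bigm|X(0)=x\Bigr]\le C_p(1+|x|)^p .
\end{equation}

\noindent
(F2) As $q_t>0$, the process $U$ and all its skeleton chains are ergodic. For
$g\in L^1(\mu)$ we have $n^{-1}\sum_{i<n}g(U_{t_i})\to\int g\mu$ in $L^1$. For
bounded Lipschitz $g$ this follows by comparison with $T^{-1}\int_0^Tg(U_t)\,dt$,
and in general by approximation and stationarity.

\smallskip\noindent
(F3) Let probability densities $p_j$ converge pointwise to a probability density
$p$, let $l_j\to l$ pointwise, and let $\sup_j\int|l_j|^4p_j<\infty$. Then
$l_j\sqrt{p_j}\to l\sqrt p$ in $L^2$. This follows from Scheff\'e's lemma after
truncating $l_j$.

\smallskip
For a continuous potential $V\ge-K$, let
$$
\phi(u,\lambda)=\E\exp\Bigl\{-\int_0^{H}(\lambda+V(B_s))\,ds\Bigr\},
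$$
where $B$ is a Brownian motion started at $u$ and $H$ is its hitting time of $0$.

\begin{lemma}\label{lem:C}
Let $\phi_1,\phi_2$ correspond to continuous potentials $V_1,V_2\ge-K$, and let
$g$ be continuous with $|g(u)|\le Ce^{C|u|}$. If
$\int_{-\infty}^0g(u)\phi_1(u,\lambda)\phi_2(u,\lambda)\,du=0$ for all large
$\lambda$, then $g=0$ on $(-\infty,0]$.
\end{lemma}

\begin{proof}
By reflection we may work on $[0,\infty)$. Fix $R>0$, and put $m=\sqrt{2\lambda}$
and $\bar m=\sqrt{2(\lambda-K)}=m+o(1)$. Let $\phi_j^R$ correspond to
$V_j\chi_{[0,R]}$. Both $\phi_j$ and $\phi_j^R$ are at most $e^{-\bar mu}$. For
$u\le R$, only paths that reach $R$ before $0$ contribute to their difference, so
$|\phi_j-\phi_j^R|\le e^{-\bar m(2R-u)}$. Hence
\begin{equation}\label{eq:trunc}
\int_0^Rg\,\phi_1^R\phi_2^R\,du=O(e^{-2mR}),\qquad m\to\infty .
\end{equation}
The function $\phi_j^R$ is the bounded solution of
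$\phi''=(m^2+2V_j\chi_{[0,R]})\phi$ with $\phi(0)=1$. Thus $\phi_j^R=f_j/f_j(0)$,
where $f_j$ is the Jost solution. It has the form
$f_j(u)=e^{-mu}+\int_u^\infty N_j(u,y)e^{-my}dy$ with a bounded kernel $N_j$ that
does not depend on $m$ (Marchenko, 1986, Section 3.1). Consequently $f_j(0)\to1$,
and
$$
f_1(u)f_2(u)=e^{-2mu}+\int_u^\infty N(u,y)e^{-2my}dy,\qquad|N(u,y)|\le C(1+y).
$$
Now \eqref{eq:trunc} gives $\int_0^Re^{-2my}G(y)\,dy=O(e^{-2mR})$, where
$G(y)=g(y)+\int_0^yN(u,y)g(u)\,du$. An integrable function $G$ with this property
vanishes a.e.\ on $[0,R]$ (Gesztesy and Simon, 2000, Lemma 2.5). By Gronwall's
lemma $g=0$ on $[0,R]$, and $R$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:J}]
Let $\gamma_l$ be the right-continuous inverse of the local time of $U$ at $0$,
normalized as an occupation density. After the hitting time $\gamma_0$, the
excursions $\ex$ of $U$ from $0$, indexed by local time, form a Poisson process.
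Denote its characteristic measure by $\n$, the restriction to negative excursions
by $\n^-$, and the length of $\ex$ by $\zeta$.

We use two descriptions of the corresponding Brownian measure $\n_B$ (Revuz and
Yor, 1999, Section XII.4). By It\^o's description, the negative excursions have
length density $1/(2\sqrt{2\pi t^3})$, and given the length they are rescaled
copies of $-{\bf e}$. By Bismut's description, under
$\chi_{\{0<s<\zeta\}}ds\,\n_B(d\ex)$ the value $\ex_s$ is distributed according to
Lebesgue measure. Given $\ex_s=u$, the paths read forwards and backwards from $s$
are independent Brownian motions started at $u$ and stopped at $0$.

For a start at $0$, the time $\gamma_1$ is finite both for $U$ and for Brownian
motion. So \eqref{eq:girs} is valid at that time, and it is the product over the
excursions of $\exp\{-\int_0^\zeta V(\ex_s)ds\}$. The exponential formula for
Poisson processes then gives
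$$
\n(d\ex)=\exp\Bigl\{-\int_0^\zeta V(\ex_s)\,ds\Bigr\}\n_B(d\ex).
$$
Put $F(\ex)=-\int_0^\zeta\dot V(\ex_s)\,ds$. The two descriptions yield
\begin{gather}
\n^-(\zeta\in dt)=\rho(t)\,dt,\qquad\n^-(F\mid\zeta=t)=\dot\rho(t)/\rho(t),
\label{eq:len}\\
\n\Bigl(e^{-\lambda\zeta}\int_0^\zeta g(\ex_s)\,ds\Bigr)
=\int_\R g(u)\phi(u,\lambda)^2du\qquad(g\ge0,\ \lambda\ge0).\label{eq:bis}
\end{gather}
Applying \eqref{eq:girs} at the hitting time of $0$ shows that
$\phi(u,0)^2=e^{2A(u)}=\mu(u)/\mu(0)$. Thus \eqref{eq:bis} extends to
$g\in L^1(\mu)$, we have $\n|F|<\infty$, and
\begin{equation}\label{eq:occ}
\E\int_{\gamma_0}^{\gamma_1}g(U_s)\,ds=\frac1{\mu(0)}\int g\mu,
\qquad\mu(0)=\sigma(\tau)\nu(\tau).
\end{equation}

Let $\eta_l=M_{\gamma_l}-M_{\gamma_{l-1}}$ for $l=1,2,\dots$, and split
$\eta_l=\eta_l^++\eta_l^-$ by inserting $\chi_{\{\pm U_s>0\}}$ in the stochastic
integral. By \eqref{eq:occ}, the $\eta_l$ are square integrable, centred and
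i.i.d., and $\eta_l^-$ has covariance $(\Gamma-\Sigma_2)/\mu(0)$. Apply the
It\^o--Tanaka formula to $\dot A(\max(U,0))$ and $\dot A(\min(U,0))$. As
$\dot V=a\dot a+\dot a'/2$, we get
$$
\eta_l^\pm=\mp\tfrac12\dot a(0)+{\sum}^\pm F(\ex),
$$
where the sums run over the positive, respectively negative, excursions in
$[\gamma_{l-1},\gamma_l]$. By Campbell's theorem,
$\mu(0)\,\n^-(F^{\otimes2})=\Gamma-\Sigma_2$. Together with \eqref{eq:len} this
shows that $J$ is finite and that
\begin{equation}\label{eq:Omega}
\Omega:=\Gamma-\Sigma_2-J
=\mu(0)\,\n^-\bigl(\{F-(\dot\rho/\rho)(\zeta)\}^{\otimes2}\bigr)\ge0 .
\end{equation}

Suppose that $z^\top Jz=0$. Then $z^\top\dot\rho=0$ a.e., so \eqref{eq:len} and
\eqref{eq:bis} give $\int_{-\infty}^0z^\top\dot V\,\phi(\cdot,\lambda)^2=0$ for
all $\lambda\ge0$. By Lemma~\ref{lem:C}, $z^\top\dot V=0$ on $(-\infty,0]$. The
converse is clear from \eqref{eq:len}.

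Suppose that $z^\top\Omega z=0$. Then for some $t>0$ the continuous functional
$z^\top F$ is a.s.\ constant under $\n^-(\cdot\mid\zeta=t)$. This law is
equivalent to its Brownian counterpart, so its support consists of all
non-positive continuous paths vanishing at $0$ and $t$. Approximating constant
paths boundedly, we see that $z^\top\dot V$ is constant on $(-\infty,0]$. Again the
converse is clear.

Finally, $(\dot a\mu)'=2\dot V\mu$ and $\dot a\mu$ is integrable. Hence
$2z^\top\dot V=c$ on $(-\infty,0]$ if and only if
$z^\top\dot a(u)\mu(u)=c\int_{-\infty}^u\mu$ there. Since
$(\dot a\mu)(u)=(\dot b\nu)(x_{\theta_0}(u))$, this proves (i) and (ii). The last
assertion follows from (i).
\end{proof}

Two lemmas prepare the proof of Theorem~\ref{thm:LAN}. The first splits $M_T$ into
a part that can be computed from the sampled data and a part that is
asymptotically independent of them. The discretization errors in it are
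orthogonal, which is why no rate for $h$ is needed.

\begin{lemma}\label{lem:split}
Under $\theta_0$ we have $T^{-1/2}M_T=\Delta_{n,2}+R_n+o_p(1)$, where
$\Delta_{n,2}$ is $\Y_n$-measurable and, for every bounded continuous $f$,
\begin{equation}\label{eq:cclt}
\E[f(R_n)\mid\Y_n]\pto\int f\,dN(0,\Omega).
\end{equation}
\end{lemma}

\begin{proof}
We first condition on $\G$. The path $U^+$ determines the local time at $0$. So,
up to null sets, $\G$ is generated by three independent objects: $U^+$ up to
$\gamma_0$, the Poisson process of positive excursions, and that of the lengths of
the negative excursions. Given $\G$, the negative excursions are therefore
independent with laws $\n^-(\cdot\mid\zeta)$. It follows that
$$
\eta_l-\E[\eta_l\mid\G]={\sum}^-\{F(\ex)-(\dot\rho/\rho)(\zeta)\}.
$$
These vectors are i.i.d.\ with covariance $\Omega/\mu(0)$, and given $\G$ they are
independent and centred. Their conditional covariances are i.i.d.\ and integrable,
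and the conditional Lindeberg sums tend to zero in $L^1$. Put
$$
l_n=\lfloor\mu(0)T\rfloor,\qquad
R_n=T^{-1/2}\sum_{l=1}^{l_n}(\eta_l-\E[\eta_l\mid\G]).
$$
The Lindeberg theorem gives \eqref{eq:cclt} with $\G$ in place of $\Y_n$, and hence
\eqref{eq:cclt} itself.

By \eqref{eq:occ}, $\gamma_{l_n}/T\to1$ a.s. By Doob's inequality,
$\E\sup_{|t-T|\le\epsilon T}|M_t-M_T|^2\le C\epsilon T$. So
$T^{-1/2}(M_T-\sum_{l\le l_n}\eta_l)$ tends to zero in probability. It is bounded
in $L^2$, so it tends to zero in $L^1$. Therefore
$$
T^{-1/2}M_T=T^{-1/2}\E[M_T\mid\G]+R_n+o_p(1).
$$

It remains to approximate $\E[M_T\mid\G]$ by a function of the data. Let
$\beta=h\lceil1/h\rceil$, which tends to $1$, and let $N=\lfloor T/\beta\rfloor$.
For $j\ge-1$ let $j^*=\min\{l>j:U_{l\beta}>0\}$, and for $j\ge0$ put
$$
D_j=\chi_{\{U_{j\beta}>0\}}(M_{j^*\beta}-M_{j\beta}),\qquad
\bar D_j=\E[D_j\mid\G],\qquad\hat D_j=\E[D_j\mid\Y^h].
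$$
The $D_j$ are stationary. They are orthogonal, being stochastic integrals over
disjoint predictable sets. Kac's formula for the ergodic shift by $\beta$ gives
$\E|D_0|^2=\beta\,{\rm tr}\,\Gamma$. Let $D$ be $D_0$ with $\beta$ replaced by $1$.
Almost surely $U_l\ne0$ at all integers $l$, so $D_0\to D$ a.s. The norms converge
too, so $D_0\to D$ in $L^2$. Bounded continuous functions of finitely many values
of $U^+$ are dense in $L^2(\G)$, and each is an $L^2$-limit of $\Y^h$-measurable
variables as $h\to0$. Thus $\E[D\mid\Y^h]\to\E[D\mid\G]$, and
\begin{equation}\label{eq:D}
\bar D_0\to\E[D\mid\G],\qquad\hat D_0\to\E[D\mid\G]\qquad\mbox{in }L^2 .
\end{equation}

We have $\sum_{j<N}D_j=M_{(N-1)^*\beta}-M_{(-1)^*\beta}$. The variable
$M_{(-1)^*\beta}$ converges a.s., and $M_{(N-1)^*\beta}-M_{N\beta}$ has the same
law. So $M_T-\sum_{j<N}D_j=O_p(1)$. After division by $\sqrt T$ this difference is
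bounded in $L^2$, and hence tends to zero in $L^1$. Consequently
$\E[M_T\mid\G]=\sum_{j<N}\bar D_j+o_p(\sqrt T)$.

Consider the event $\{U_{j\beta}>0,\ j^*=l\}$. It is determined by the sampled
values of $U^+$ in $[j\beta,l\beta]$. On it, $D_j$ is a function of the path in
that interval, and both endpoint values are observed. Given the endpoint values,
the paths inside and outside the interval are independent. Hence, on this event,
$\bar D_j$ and $\hat D_j$ are obtained by conditioning only on the values,
respectively the sampled values, of $U^+$ in $[j\beta,l\beta]$.

It follows that $(\bar D_j,\hat D_j)$ is stationary. Put $d_j=\bar D_j-\hat D_j$.
Then $d_l$ depends only on the path after $l\beta$ and vanishes if
$U_{l\beta}\le0$. By the Markov property and $\E[d_l\mid\Y^h]=0$,
$$
\E[d_l\mid\F_{l\beta}]=\E[d_l\mid U^+_{l\beta}]=0 .
$$
For $j<l$ we have $d_j^\top d_l=\chi_{\{j^*\le l\}}d_j^\top d_l$, and
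$\chi_{\{j^*\le l\}}d_j$ is $\F_{l\beta}$-measurable. So the $d_j$ are orthogonal,
and \eqref{eq:D} gives $\E|\sum_{j<N}d_j|^2=N\E|d_0|^2=o(T)$.

Finally set
$$
\Delta_{n,2}=T^{-1/2}\sum_{j<N}\hat D_j\chi_{\{j^*\le N\}},
$$
which is $\Y_n$-measurable. The indicators remove at most one non-zero term. By
\eqref{eq:D} the variables $|\hat D_0|^2$ are uniformly integrable, so
$\max_{j<N}|\hat D_j|=o_p(\sqrt T)$. The lemma follows.
\end{proof}

Next we complete the data in such a way that the hidden part carries no
information on $\theta_1$ at the rate $\sqrt n$. Put
$$
\psi_\theta(x)=\begin{cases}S(x,\theta_1),&x>\tau,\\x-\tau,&x\le\tau,\end{cases}
\qquad
\kappa(x,\theta)=\chi_{\{x>\tau\}}
\frac{\delta_{\theta_1}\sigma(x,\theta_1)}{\sigma(x,\theta_1)} .
$$
Under $\theta$ let $\tilde X_i=\psi_\theta^{-1}(U_{t_i})$. This is a stationary
Markov chain with marginal density $\mu_\theta(\psi_\theta(x))\psi_\theta'(x)$ and
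transition density
$$
p_h^\theta(x,y)=q_h^\theta(\psi_\theta(x),\psi_\theta(y))\,\psi_\theta'(y).
$$
Let $\tilde L_n$ be the likelihood of $(\tilde X_0,\dots,\tilde X_n)$, and let
$\tilde Z_n(\alpha)=\tilde L_n(\theta_0+r_n\alpha)/\tilde L_n(\theta_0)$. The
relation $Y_i=\max(\tilde X_i,\tau)$ holds for every $\theta$, so
\begin{equation}\label{eq:cond}
Z_n(\alpha)=\E[\tilde Z_n(\alpha)\mid\Y_n].
\end{equation}
The right side is an integral against the conditional density of the hidden
coordinates, and the identity holds for all $\alpha$ simultaneously. Define the
normalized score
$$
\ell_h^\theta=\bigl(\delta_{\theta_1}\log p_h^\theta,\
h^{-1/2}\delta_{\theta_2}\log p_h^\theta\bigr).
$$

\begin{lemma}\label{lem:score}
The densities $p_h^\theta$ and $\tilde L_n(\theta)$ are positive and continuously
differentiable in $\theta$. For every $m\ge2$ the following hold.
\begin{enumerate}
\item[(a)] $\int\ell_h^\theta\,p_h^\theta(x,y)\,dy=0$ and
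$\int|\ell_h^\theta|^mp_h^\theta(x,y)\,dy\le C_m(1+|x_\theta(\psi_\theta(x))|)^{C_m}$.
\item[(b)] Let $h\to0$ and $(x,z,\theta)\to(\bar x,\bar z,\bar\theta)$ with
$\bar x\ne\tau$. Put $c=\psi'_{\bar\theta}(\bar x)$ and $\varepsilon=c\bar z$. Then
$\sqrt h\,p_h^\theta(x,x+\sqrt hz)\to c\,e^{-\varepsilon^2/2}/\sqrt{2\pi}$ and
$$
\ell_h^\theta(x,x+\sqrt hz)\to
\bigl(\kappa(\bar x,\bar\theta)(\varepsilon^2-1),\
\dot a(\psi_{\bar\theta}(\bar x),\bar\theta)\,\varepsilon\bigr).
$$
\item[(c)] $\sup_\theta\E_\theta|r_n\delta_\theta\log\tilde L_n(\theta)|^m\le C_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w(u)=(\delta_\theta\psi_\theta)(\psi_\theta^{-1}(u))$. This function is
locally Lipschitz and vanishes for $u\le0$, and its $\theta_2$-component is zero.
Both $w$ and $w'$ are moderate, and
$w'(\psi_\theta(x))=\delta_\theta\log\psi_\theta'(x)=-(\kappa(x,\theta),0)$ for
$x\ne\tau$. Put $u=\psi_\theta(x)$ and $v=\psi_\theta(y)$. Differentiating
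\eqref{eq:k} gives, with all functions taken at $\theta$,
\begin{align*}
\delta_\theta\log p_h^\theta(x,y)
={}&w'(v)-\frac{(v-u)(w(v)-w(u))}h+\bigl[\delta_\theta A+aw\bigr]_u^v\\
&-\E_\theta\Bigl[\int_0^h\{\delta_\theta V(U_s)+V'(U_s)w_s\}\,ds
\Bigm|U_0=u,\ U_h=v\Bigr],
\end{align*}
where $w_s=(1-s/h)w(u)+(s/h)w(v)$. We have used that, by \eqref{eq:girs}, the
bridge of $U$ is the Brownian bridge weighted by $\exp\{-\int_0^hV\}$.

By \eqref{eq:mom}, the conditional moments of $(U_h-U_0)/\sqrt h$ given $U_0=u$ are
moderate. The bound in (a) now follows from the mean value theorem,
\eqref{eq:mom}, and Jensen's inequality for the last term. By (F3), the map
$\theta\mapsto\delta_\theta p_h^\theta(x,\cdot)$ is continuous in $L^1$. So
$\int p_h^\theta\,dy=1$ may be differentiated, which completes (a).

In the setting of (b), the expectation in \eqref{eq:k} tends to one, and the last
term of the score is $O(h)$ by dominated convergence. Also
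$(v-u)/\sqrt h\to\varepsilon$. This gives (b).

For (c), consider $\log\int_{-R}^Re^{2A(u,\theta)}du$. Its gradient is
$\E_\theta[2\delta_\theta A(U_0,\theta)\mid|U_0|\le R]$, which by A4 converges
uniformly in $\theta$ as $R\to\infty$. So the marginal density of $\tilde X_0$ is
continuously differentiable in $\theta$, and its score has uniformly bounded
moments. The rest of $r_n\delta_\theta\log\tilde L_n$ is the martingale
$n^{-1/2}\sum_i\ell_h^\theta(\tilde X_{i-1},\tilde X_i)$. It is bounded in $L^m$ by
(a), A4 and Burkholder's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:LAN}]
We begin with the score of the complete data. Write
$\E_{i-1}=\E[\,\cdot\mid\F_{t_{i-1}}]$,
$\ell_i=\ell_h^{\theta_0}(\tilde X_{i-1},\tilde X_i)$,
$\varepsilon_i=(W_{t_i}-W_{t_{i-1}})/\sqrt h$ and
$$
\ell_i^0=\bigl(\kappa(Y_{i-1})(\varepsilon_i^2-1),\
\dot a(U_{t_{i-1}})\varepsilon_i\bigr).
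$$
By Lemma~\ref{lem:score}, $\ell_1-\ell_1^0$ tends to zero in probability and is
bounded in $L^4$, so it tends to zero in $L^2$. By stationarity and (F2),
$$
\frac1n\sum_{i=1}^n\E_{i-1}\ell_i^{\otimes2}\pto\tilde I:=\diag(\Sigma_1,\Gamma).
$$
The fourth moments are bounded, so the martingale central limit theorem gives
$\tilde\Delta_n:=n^{-1/2}\sum_i\ell_i\dto N(0,\tilde I)$.

Let $Q_i=(U^+_{t_i}-U^+_{t_{i-1}})^2/h$ and
$$
\Delta_{n,1}=n^{-1/2}\sum_{i=1}^n\kappa(Y_{i-1})(Q_i-\E_{i-1}Q_i).
$$
This is $\Y_n$-measurable, because $U_{t_{i-1}}$ is observed whenever
$\kappa(Y_{i-1})\ne0$. Both $\kappa(Y_0)(Q_1-\varepsilon_1^2)$ and
$h^{-1/2}M_h-\dot a(U_0)\varepsilon_1$ tend to zero in $L^2$. By orthogonality of
martingale differences, $\tilde\Delta_n=(\Delta_{n,1},T^{-1/2}M_T)+o_p(1)$. Put
$\Delta_n=(\Delta_{n,1},\Delta_{n,2})$. Lemma~\ref{lem:split} gives
\begin{equation}\label{eq:dec}
\tilde\Delta_n=\Delta_n+(0,R_n)+o_p(1).
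\end{equation}
By \eqref{eq:cclt}, the characteristic function of $\tilde\Delta_n$ equals that of
$\Delta_n$ times that of $N(0,\diag(0,\Omega))$, up to $o(1)$. Since
$\tilde I=I+\diag(0,\Omega)$ by \eqref{eq:Omega}, we get $\Delta_n\dto N(0,I)$.

Next we expand $\tilde Z_n(\alpha)$ by the usual square-root argument (cf.\
Swensen, 1985). Put $\theta(s)=\theta_0+sr_n\alpha$. Then
$$
\sqrt n\Bigl(\sqrt{p_h^{\theta(1)}}-\sqrt{p_h^{\theta_0}}\Bigr)
=\frac12\int_0^1\alpha^\top\ell_h^{\theta(s)}\sqrt{p_h^{\theta(s)}}\,ds .
$$
Let $e_n(x)$ be the squared $L^2(dy)$-distance between this function and
$\frac12\alpha^\top\ell_h^{\theta_0}(p_h^{\theta_0})^{1/2}$. Substitute
$y=x+\sqrt hz$. Lemma~\ref{lem:score} and (F3) show that $e_n(x)\to0$ for
$x\ne\tau$.

To dominate $e_n$, let $O_n=\{x:|x_{\theta_0}(\psi_{\theta_0}(x))|\le T^\epsilon\}$.
The quantity $x_\theta(\psi_\theta(x))$ equals $x$ for $x>\tau$ and
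$x_\theta(x-\tau)$ otherwise. Recall that $\delta_\theta x_\theta$ is moderate and
that $|r_n\alpha|=O(T^{-1/2})$. So, for a small fixed $\epsilon>0$, large $n$ and
$x\in O_n$, this quantity changes by at most one along $\theta(s)$. By
Lemma~\ref{lem:score}(a) and dominated convergence,
$\E(e_n\chi_{O_n})(\tilde X_0)\to0$. By A4 and \eqref{eq:mom},
$P(\sup_{t\le T}|X(t)|>T^\epsilon)\to0$. Hence
$n^{-1}\sum_ie_n(\tilde X_{i-1})\pto0$.

Write $\omega_i=(p_h^{\theta(1)}/p_h^{\theta_0})^{1/2}(\tilde X_{i-1},\tilde X_i)-1$,
$\xi_i=n^{-1/2}\alpha^\top\ell_i$ and $v=\alpha^\top\tilde I\alpha$. We have just
shown that $\sum\E_{i-1}(\omega_i-\xi_i/2)^2\pto0$. Lenglart's inequality gives
$$
\sum(\omega_i-\xi_i/2)^2\pto0,\qquad
\sum(\omega_i-\E_{i-1}\omega_i-\xi_i/2)\pto0 .
$$
We also have $\sum\E_{i-1}\xi_i^2\pto v$. By the fourth moment bound,
$\sum\xi_i^2\pto v$ and $\max|\xi_i|\pto0$. Hence $\sum\omega_i^2$ and
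$\sum\E_{i-1}\omega_i^2$ tend to $v/4$, and $\max|\omega_i|\pto0$. From
$\E_{i-1}(1+\omega_i)^2=1$ we get $2\E_{i-1}\omega_i=-\E_{i-1}\omega_i^2$. The
ratio of the marginal densities of $\tilde X_0$ tends to one. Therefore
\begin{equation}\label{eq:fullLAN}
\log\tilde Z_n(\alpha)=2\sum\omega_i-\sum\omega_i^2+o_p(1)
=\alpha^\top\tilde\Delta_n-\tfrac12\alpha^\top\tilde I\alpha+o_p(1).
\end{equation}
The variables $\tilde Z_n(\alpha)$ and their limit in law have mean one, so they
are uniformly integrable.

Finally, let $Z_n^*=\exp(\alpha^\top\Delta_n-\frac12\alpha^\top I\alpha)$ and
$\Pi_n=\tilde Z_n(\alpha)/Z_n^*$. By \eqref{eq:cond}, we must show that
$\E[\Pi_n\mid\Y_n]\pto1$. By \eqref{eq:dec} and \eqref{eq:fullLAN}, with
$\alpha=(\alpha_1,\alpha_2)$,
$$
\log\Pi_n=\alpha_2^\top R_n-\tfrac12\alpha_2^\top\Omega\alpha_2+o_p(1).
$$
By \eqref{eq:cclt}, $\E[\min(\Pi_n,c)\mid\Y_n]$ converges in probability to a
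constant, and this constant tends to one as $c\to\infty$. For the remainder,
$$
\E\bigl\{Z_n^*\,\E[(\Pi_n-c)^+\mid\Y_n]\bigr\}
\le\E\bigl[\tilde Z_n(\alpha)\chi_{\{\Pi_n>c\}}\bigr].
$$
Since $\Pi_n$ is tight, the right side tends to zero as $c\to\infty$, uniformly in
$n$. As $1/Z_n^*=O_p(1)$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Theorem~\ref{thm:J}, $I$ is non-singular. Let
${\cal A}_n=r_n^{-1}(\Theta-\theta_0)$ and
$\hat\alpha_n=r_n^{-1}(\hat\theta_n-\theta_0)$. The main task is to show that
$\hat\alpha_n$ is tight. We reduce this to the existence of tests and then
construct the tests.

\smallskip\noindent{\it Step 1: a maximal inequality.}
Let $Q\subset{\cal A}_n$ be a unit cube, and let $\|\cdot\|_Q$ be the supremum norm
plus the H\"older seminorm of order $1/2$ on $Q$. This norm is submultiplicative.
By Morrey's inequality it is at most a constant times the $W^{1,2d}(Q)$ norm.
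Applying this to $\tilde Z_n^{1/(2d)}$ gives
$$
\|\tilde Z_n\|_Q\le C\int_Q\tilde Z_n(\alpha)
\bigl(1+|\nabla\log\tilde Z_n(\alpha)|^{2d}\bigr)d\alpha .
$$
By \eqref{eq:cond}, $\|Z_n\|_Q\le\E[\|\tilde Z_n\|_Q\mid\Y_n]$. A change of measure,
the Cauchy--Schwarz inequality and Lemma~\ref{lem:score}(c) now yield
\begin{equation}\label{eq:max}
\E\bigl[\chi_G\|Z_n\|_Q\bigr]\le C\int_QP_{\theta_0+r_n\alpha}(G)^{1/2}\,d\alpha
\qquad\mbox{for all }G\in\Y_n .
\end{equation}
The same argument works on cubes of any size, so $L_n$ is a.s.\ continuous.

\smallskip\noindent{\it Step 2: the visible transitions identify $\theta$.}
Let $P_t^\theta$ be the semigroup of $X$. For $f,g\in C_c(\tau,\infty)$ and $t>0$,
consider the continuously differentiable functions
$$
\Psi_f(\theta_1)=\int f(x)e^{-\sigma^2(x,\theta_1)/2}\nu(x)\,dx,\qquad
\Psi_{f,g,t}(\theta)=\int f(x)P_t^\theta g(x)\,\nu(x)\,dx .
$$
By A5, the $\Psi_f$ separate $\theta_{1,0}$ from every other $\theta_1$. Their
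gradients at $\theta_{1,0}$ span $\R^{d_1}$, because $\Sigma_1$ is non-singular. We
claim that the functions $\Psi_{f,g,t}(\theta_{1,0},\cdot)$ have the same two
properties at $\theta_{2,0}$.

Suppose that all $\Psi_{f,g,t}$ agree at $\theta=(\theta_{1,0},\theta_2)$ and at
$\theta_0$. Then $q_t^\theta=q_t$ on $[0,\infty)^2$ for all $t$. In particular
$k_t^\theta(0,0)=k_t(0,0)$. Since $q_t^\theta(0,u)/q_t^\theta(u,0)=e^{2A(u,\theta)}$,
the two drifts $a$ agree on $[0,\infty)$, and so do the two potentials. Duhamel's
formula reads
$$
k_t^\theta(0,0)-k_t(0,0)=-\int_0^t\!\!\int_\R
k_s^\theta(0,u)\{V(u,\theta)-V(u)\}k_{t-s}(u,0)\,du\,ds .
$$
Take Laplace transforms in $t$. They converge absolutely for large $\lambda$, by A3
and (F1). By the strong Markov property at the hitting time of $0$,
$$
\int_0^\infty e^{-\lambda t}k_t^\theta(u,0)\,dt
=\phi_\theta(u,\lambda)\int_0^\infty e^{-\lambda t}k_t^\theta(0,0)\,dt,
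$$
where $\phi_\theta$ corresponds to $V(\cdot,\theta)$. We obtain
$\int_{-\infty}^0\{V(\cdot,\theta)-V\}\phi_\theta\phi=0$ for large $\lambda$. By
Lemma~\ref{lem:C}, the potentials agree on $\R$. So $y=a(\cdot,\theta)-a$ solves
$y'=-(a(\cdot,\theta)+a)y$ with $y(0)=0$, and it vanishes identically. Thus
$b(\cdot,\theta_2)=b(\cdot,\theta_{2,0})$, and $\theta_2=\theta_{2,0}$ by A5.

Suppose next that $z^\top\dot\Psi_{f,g,t}(\theta_0)=0$ for all $f,g,t$. Then
$z^\top\dot q_t=0$ on $[0,\infty)^2$. As before, $z^\top\dot a=0$ on $[0,\infty)$
and $z^\top\dot k_t(0,0)=0$. By \eqref{eq:k},
$$
\dot k_t(0,0)=-\int_0^t\!\!\int_\R k_s(0,u)\dot V(u)k_{t-s}(u,0)\,du\,ds,
$$
so the same argument gives $z^\top\dot V=0$ on $\R$. Hence $y=z^\top\dot a$ solves
$y'=-2ay$ with $y(0)=0$. Thus $z^\top\Gamma z=0$, so $z=0$ and the claim is proved.

In each family, choose finitely many functions whose gradients span. They separate
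a neighbourhood of the true value at a linear rate. By compactness, finitely many
more separate the true value from the complement of that neighbourhood. We obtain
finite vectors $\Psi_1$ of functions $\Psi_f$ and $\Psi_2$ of functions
$\Psi_{f,g,t}$, and $c>0$, such that on $\Theta$
\begin{equation}\label{eq:sep}
\begin{aligned}
|\Psi_1(\theta_1)-\Psi_1(\theta_{1,0})|&\ge2c|\theta_1-\theta_{1,0}|,\\
|\Psi_2(\theta_{1,0},\theta_2)-\Psi_2(\theta_0)|&\ge2c|\theta_2-\theta_{2,0}|.
\end{aligned}
\end{equation}

\smallskip\noindent{\it Step 3: tests.}
For $x>\tau$ put
$m_n(x,\theta)=\E_\theta[\cos((Y_1-x)/\sqrt h)\mid Y_0=x]$. With the components of
$\Psi_1$ and $\Psi_2$ associate, respectively,
\begin{gather*}
\frac1{\sqrt n}\sum_{i=1}^nf(Y_{i-1})
\Bigl\{\cos\frac{Y_i-Y_{i-1}}{\sqrt h}-m_n(Y_{i-1},\theta)\Bigr\},\\
\frac{\sqrt T}n\sum_{i=0}^{n-j}f(Y_i)\bigl\{g(Y_{i+j})-P^\theta_{jh}g(Y_i)\bigr\},
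\qquad j=\lceil t/h\rceil .
\end{gather*}
Collect them in a vector $\Xi_n(\theta)$. Under $\theta$, the first sum is a
martingale with bounded increments. The second splits, according to $i$ modulo $j$,
into $j$ such martingales with at most $n/j$ terms each. Since $jh$ is bounded,
Burkholder's inequality gives
\begin{equation}\label{eq:Xi}
\sup_\theta\E_\theta|\Xi_n(\theta)|^{2d+2}\le C .
\end{equation}

We have
$$
(\delta_{\theta_1},h^{-1/2}\delta_{\theta_2})\,m_n(x,\theta)
=\int\cos\Bigl(\frac{\max(y,\tau)-x}{\sqrt h}\Bigr)\ell_h^\theta\,p_h^\theta(x,y)\,dy .
$$
For a standard normal $\varepsilon$,
$\E[(\varepsilon^2-1)\cos\sigma\varepsilon]=-\sigma^2e^{-\sigma^2/2}$ and
$\E[\varepsilon\cos\sigma\varepsilon]=0$. By Lemma~\ref{lem:score} and (F3), the
last integral therefore tends to
$(\delta_{\theta_1}e^{-\sigma^2(x,\theta_1)/2},0)$, uniformly on compact subsets of
$(\tau,\infty)\times\Theta$. By (F1),
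$\delta_\theta P_{jh}^\theta g\to\delta_\theta P_t^\theta g$ in the same sense. Now
apply (F2), which holds uniformly in $\theta$ for continuous, compactly supported
functions of $(x,\theta)$. It shows that the Jacobian of $\Xi_n$ satisfies
$$
\sup_{\theta\in\Theta}\Bigl|\frac{\partial\Xi_n}{\partial\theta}(\theta)\,r_n
+\diag\Bigl(\frac{\partial\Psi_1}{\partial\theta_1}(\theta_1),
\frac{\partial\Psi_2}{\partial\theta_2}(\theta)\Bigr)\Bigr|\pto0
$$
under $\theta_0$. Integrate from $\theta_0$ to $(\theta_{1,0},\theta_2)$ and from
there to $\theta=\theta_0+r_n\alpha$. By \eqref{eq:sep}, with probability tending
to one,
\begin{equation}\label{eq:good}
|\Xi_n(\theta_0+r_n\alpha)-\Xi_n(\theta_0)|\ge c|\alpha|
\qquad\mbox{for all }\alpha\in{\cal A}_n .
\end{equation}

Fix $\epsilon>0$. Let $G_n\in\Y_n$ be the event that \eqref{eq:good} holds and
$|\Xi_n(\theta_0)|\le c_\epsilon$. By \eqref{eq:Xi} we can choose $c_\epsilon$ so
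that $P_{\theta_0}(G_n)\ge1-\epsilon$ for large $n$. On $G_n$ we have
$|\Xi_n(\theta_0+r_n\alpha)|\ge c|\alpha|-c_\epsilon$. Hence \eqref{eq:Xi} gives
\begin{equation}\label{eq:test}
P_{\theta_0+r_n\alpha}(G_n)\le C_\epsilon(1+|\alpha|)^{-2d-2},
\qquad\alpha\in{\cal A}_n .
\end{equation}

\smallskip\noindent{\it Step 4: conclusion.}
For large $n$, the rectangle ${\cal A}_n$ is a union of unit cubes such that almost
every point lies in at most $2^d$ of them. Since $Z_n(\hat\alpha_n)\ge1$,
\eqref{eq:max} and \eqref{eq:test} give
$$
P(|\hat\alpha_n|>R)\le\epsilon+\E\Bigl[\chi_{G_n}\sup_{|\alpha|>R}Z_n(\alpha)\Bigr]
\le\epsilon+C_\epsilon'\int_{|\alpha|>R-\sqrt d}\frac{d\alpha}{(1+|\alpha|)^{d+1}} .
$$
So $\hat\alpha_n$ is tight.

Take $G$ in \eqref{eq:max} to be the whole space. Then the H\"older norms of $Z_n$
on compact sets are tight, so the expansion of Theorem~\ref{thm:LAN} holds
uniformly on compact sets. With probability tending to one,
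$I^{-1}\Delta_n\in{\cal A}_n$, and then
$$
0\le\log Z_n(\hat\alpha_n)-\log Z_n(I^{-1}\Delta_n)
=-\tfrac12\bigl|I^{1/2}(\hat\alpha_n-I^{-1}\Delta_n)\bigr|^2+o_p(1).
$$
Thus $\hat\alpha_n=I^{-1}\Delta_n+o_p(1)$. By Theorem~\ref{thm:LAN} and Le Cam's
third lemma, $\hat\alpha_n-\alpha\dto N(0,I^{-1})$ under $\theta_0+r_n\alpha$, for
every $\alpha$. This is regularity. The last assertion is H\'ajek's convolution
theorem for LAN families (Ibragimov and Has'minskii, 1981, Section II.9).
\end{proof}

\end{document}
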